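# COMPUTATIONAL BLOCK-RIP THRESHOLDS FOR STRONGLY-DECAYING BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix $\sigma>1$ and an integer $N\ge2$. We study how close to $1$ the block restricted isometry constant $\delta_{NK+1}$ may be if all $\sigma$-strongly-decaying block $K$-sparse signals are to be reconstructed efficiently under $l_2$-bounded noise. A clustered variant of block generalized orthogonal matching pursuit (BgOMP) gives stable reconstruction in polynomial time when $1-\delta_{NK+1}\ge K^{-1}\exp(-C\sqrt{\log K})$, for any fixed $C$. It does so in time $K^{O(\log K)}$ times a polynomial when $1-\delta_{NK+1}\ge C_\sigma K^{-2}\log^5K$. We prove converses, even without noise, assuming the randomized exponential time hypothesis and taking the block size as part of the input. The constant $C$ cannot be replaced by any function tending to infinity. Moreover, no running time $f(K)$ times a polynomial is possible if the guaranteed lower bound on $1-\delta_{NK+1}$ is $o(K^{-2})$.

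**Key words** compressed sensing; strongly-decaying; block sparse signal; block-RIP; greedy algorithm; computational threshold

**2020 MR Subject Classification** 94A12; 68Q17; 68Q27

## 1 Introduction

Compressed sensing [1, 2] concerns the recovery of a structured vector $x\in\mathbb R^n$ from measurements

$$y=\Phi x+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$ need not be injective. Let $n=Ld$, and split $x$ into blocks $x[1],\dots,x[L]$ of size $d$. We call $x$ block $K$-sparse if at most $K$ blocks are nonzero. The block restricted isometry property (block-RIP) [3] is measured by the least $\delta_K$ such that

$$(1-\delta_K)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_K)\|x\|_2^2 \tag{1.2}$$

for all block $K$-sparse $x$. A signal is *$\sigma$-strongly-decaying* if, after its blocks are sorted by norm, each norm is at least $\sigma$ times the next. The positions of the blocks are unknown.

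Decay is known to relax the RIP conditions of greedy methods. For sufficiently large $\sigma$, Davenport and Wakin [4] showed that $\delta_{K+1}<1/3$ suffices for orthogonal matching pursuit (OMP). Wen et al. [5] obtained $\delta_{K+1}<\sqrt2/2$ for block OMP and showed that this is sharp for that algorithm. The BgOMP algorithm selects the $N$ blocks most correlated with the residual at each iteration, and recovers all block $K$-sparse signals if $\delta_{NK+1}<1/\sqrt{K/N+1}$ [6]. Yang and Wang [7] gave the condition $\delta_{NK+1}<\sqrt2/2$ for sufficiently fast decay, and conjectured that it is sharp for BgOMP.

Constants near $1$ have been studied for general sparse signals. For $l_1$ minimization, the sharp condition is $\delta_{tK}<\sqrt{1-1/t}$ when $t\ge4/3$ [8]. Put $\kappa=(1+\delta)/(1-\delta)$. The analysis of OMP in [9] uses the RIP of order $O(K\kappa\log(2\kappa))$. Axiotis and Sviridenko [10] achieved order $O(K\kappa)$ with another algorithm, and conjectured that the linear dependence on $\kappa$ is essentially optimal in polynomial time. The hardness results in [11–13] concern matrices with no RIP assumption, and [14] concerns the computation of $\delta_K$ itself.

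Each of the recovery conditions above belongs to one algorithm. We ask for the weakest block-RIP condition under which *any* efficient algorithm reconstructs strongly-decaying signals. Fix $\sigma>1$, an integer $N\ge2$, and a function $\mu:\mathbb N\to(0,1]$.

**Problem REC($\mu$)** The input consists of $K,d$ and rational $\Phi,y,\epsilon$. It is promised that $1-\delta_{NK+1}\ge\mu(K)$, and that (1.1) holds for a $\sigma$-strongly-decaying block $K$-sparse $x$. Find $\hat x$ with

$$\|\hat x-x\|_2\le\frac{3\epsilon}{\sqrt{1-\delta_{NK+1}}}. \tag{1.3}$$

Exhaustive search solves this for every $\mu$, so the only issue is running time. Theorem 3.5 shows that there are two thresholds. For $\mu(K)=K^{-\theta}$ it gives the following, where "poly" is a polynomial in the input length.

| Exponent | Achievable time | Impossible under Hypothesis 2.2 |
|---|---|---|
| $0\le\theta\le1$ | poly | |
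| $1<\theta<2$ | $K^{O(\log K)}\cdot$ poly | poly |
| $\theta>2$ | | $f(K)\cdot$ poly, for every $f$ |

More precisely, the first threshold lies at $\mu(K)=K^{-1}\exp(-\Theta(\sqrt{\log K}))$. The second lies at $K^{-2}$, up to a factor $\log^5K$. Hypothesis 2.2 is a standard worst-case assumption on finding cliques, and follows from the randomized exponential time hypothesis. The lower bounds use unbounded block sizes. The upper bounds are unconditional, hold for every $\sigma>1$ and every block size, and need no lower bound on the nonzero blocks. By comparison, BgOMP with $K$ iterations and $l_2/l_1$ minimization can fail when $1-\delta_{NK+1}$ is of order $1/K$ (Section 4).

Our algorithm adds small clusters of blocks. It has integer parameters $Q\ge2$ and $h\ge1$, and we set

$$q=(N-1)K+1,\qquad \lambda=8h^3/Q.$$

Given a set $\Omega$ of selected blocks, let $P^\perp[\Omega]$ be the projector onto the orthogonal complement of their columns. Put

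$$A=P^\perp[\Omega]\Phi,\qquad r=P^\perp[\Omega]y,\qquad c=A^Tr .$$

Write $c_B$ for $c$ with the blocks outside $B$ set to zero. For $\emptyset\ne B\subseteq C$, let $w_{B,C}$ be the vector supported on $C$ such that

$$\big((A^TA+\lambda I)w_{B,C}\big)_C=c_B. \tag{1.4}$$

Let $\mathcal N(B,C)$ consist of the $Q$ indices $j\notin C$ with the largest values of $\|A[j]^TAw_{B,C}\|_2$, or of all $j\notin C$ if there are fewer than $Q$. Ties go to the smaller index.

Let $\mathcal F(\Omega)$ be the smallest family that contains all singletons and obeys the following rule: if $T\in\mathcal F(\Omega)$, $|T|<h$, $\emptyset\neq B\subseteq C\subseteq T$ and $j\in\mathcal N(B,C)$, then $T\cup\{j\}\in\mathcal F(\Omega)$.

**Algorithm 1** Clustered BgOMP

> **Input:** $\Phi,y,\epsilon,q,Q,h$. **Initialize:** $\Lambda=\emptyset$.
>
> Step 1: Set $\Omega=\Lambda$.
>
> Step 2: Repeat $\lfloor q/h\rfloor$ times: choose $T\in\mathcal F(\Omega)$ minimizing $\|P^\perp[\Omega\cup T]y\|_2$, and replace $\Omega$ by $\Omega\cup T$.
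>
> Step 3: Let $\hat x$ minimize $\|y-\Phi\hat x\|_2$ among vectors supported on $\Omega$.
>
> Step 4: If $\|y-\Phi\hat x\|_2\le2\epsilon$, stop.
>
> Step 5: Add to $\Lambda$ an index $j\notin\Lambda$ maximizing $\|\hat x[j]\|_2$, and return to Step 1.
>
> **Output:** $\hat x$.

Several ingredients are borrowed. Branching over highly correlated atoms appears in multipath matching pursuit [15], and our residual recursion is of the type used in [16]. The lower bounds use multicolored cliques [17], isolation [18], DeVore's incoherent vectors [19], lifted consistency equations in the spirit of [20], and an $l_1$ form of the RIP as in [21]. The main new steps are Lemmas 3.1 and 3.3.

Section 2 contains notation and auxiliary lemmas. Section 3 proves the upper and lower bounds, with one lemma deferred to the Appendix. Section 4 gives an example.

## 2 Preliminaries

**Notations** The set $S$ is the block support of $x$. The matrix $\Phi[T]$ consists of the column blocks indexed by $T$, and $\|x\|_{2,1}=\sum_i\|x[i]\|_2$. Unmarked norms are Euclidean or operator norms, and $\log$ is the natural logarithm. We assume $L\ge NK+1$. Running time is counted in bit operations, and randomized algorithms must succeed with probability at least $2/3$.

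If $\delta_{NK+1}<1$, then (1.2) gives, for $A=P^\perp[\Omega]\Phi$,

$$\|A[T]\|\le\sqrt2\qquad(|T|\le NK+1). \tag{2.1}$$

**Lemma 2.1** (cf. [19]) Let $V$ be a set with $2\le|V|<\infty$, let $u\ge1$, and put $k=\lceil\log_2|V|\rceil$. Let $F$ be the least power of $4$ with $F\ge2ku$. In time polynomial in $|V|$ and $F$, one can construct vectors $\phi_a\in\mathbb Q^{F^2+1}$, $a\in V$, with first coordinate $1$ and norm $\sqrt2$, that have the following property. For every $W\subseteq V$ with $|W|\le u$, there are vectors $\phi_a^*$ such that

$$\langle\phi_a^*,\phi_b\rangle=\mathbf 1_{a=b},\qquad\|\phi_a^*\|\le\sqrt2\qquad(a,b\in W).$$

**Proof** Assign to the elements of $V$ distinct polynomials of degree less than $k$ over the field with $F$ elements. Let $\varphi_a$ be $F^{-1/2}$ times the indicator of the graph of the polynomial of $a$. These are unit vectors with pairwise inner products in $[0,k/F]$. Hence the Gram matrix of at most $u$ of them has least eigenvalue at least $1/2$. Passing to $\phi_a=(1,\varphi_a)$ adds a positive semidefinite matrix to it. Take $\phi_a^*$ to be the dual basis. □

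**Hypothesis 2.2** There is no number $\gamma$ such that, for every fixed $R$, some randomized algorithm decides in time $O(\nu^\gamma)$ whether a graph on $\nu$ vertices contains an $R$-clique.

The randomized exponential time hypothesis asserts that, for some $c>0$, 3-SAT on $w$ variables has no randomized algorithm running in time $O(2^{cw})$. It implies Hypothesis 2.2 by sparsification and the standard reduction to cliques [22, 23].

Call an $R$-partite graph *$u$-admissible* if it has exactly one $R$-clique, and each nonempty subgraph on at most $u$ vertices has a vertex of degree at most $9R^2$.

**Lemma 2.3** Fix $R\ge4$. Let $G$ have $\nu$ vertices, where $\nu$ is a sufficiently large power of $2^{4R^2}$. In time $O(\nu^3)$ one can sample an $R$-partite graph $G^*$, with parts of size at most $\nu$, such that:

1. if $G$ has no $R$-clique, then neither has $G^*$;
2. if $G$ has an $R$-clique, then $G^*$ is $\nu^{1/(2R^2)}$-admissible with probability at least $\nu^{-2/3}$.

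**Proof** Take $R$ copies $V_1,\dots,V_R$ of the vertex set. Join vertices in different copies when they are adjacent in $G$. We will only delete vertices and edges, so the first assertion holds.

For $i=1,\dots,R$ in turn, choose $k$ uniformly from $\{1,\dots,\log_2\nu+1\}$, and keep each vertex of $V_i$ independently with probability $2^{-k}$. Suppose that $j\ge1$ vertices of $V_i$ lie in $R$-cliques before this step. If $2j\le2^k<4j$, exactly one of them survives with probability $j2^{-k}(1-2^{-k})^{j-1}\ge1/8$. Thus exactly one $R$-clique remains with probability at least $(8\log_2\nu+8)^{-R}$.

Next keep each edge independently with probability $p=\nu^{-1/R^2}$. The clique survives with probability at least $\nu^{-1/2}$. Condition on this event, and let $1\le j\le p^{-1/2}$. The probability that some $j$ vertices span at least $4R^2j$ edges outside the clique is at most

$$(R\nu)^j\binom{j^2}{4R^2j}p^{4R^2j}\le(R\nu)^j(jp)^{4R^2j}\le(R/\nu)^j .$$

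These bounds sum to at most $1/2$. If none of these events occurs, every subgraph on at most $p^{-1/2}$ vertices has average degree at most $8R^2+R\le9R^2$. Multiplying the three success probabilities gives the second assertion. □

## 3 Main Results

We begin with the algorithm. For a fixed $\Omega$, define $g\ge0$ by

$$g^2=\max_{T\in\mathcal F(\Omega)}\big(\|r\|^2-\|P^\perp[\Omega\cup T]y\|^2\big).$$

The quantity in parentheses is the squared norm of the projection of $r$ onto the range of $A[T]$. Therefore

$$|\langle r,Aw\rangle|\le g\|Aw\|\quad\text{whenever $w$ is supported on a member of }\mathcal F(\Omega). \tag{3.1}$$

The next lemma extends this, with a small additive loss, to *every* set of $h$ blocks.

**Lemma 3.1** Suppose that $\delta_{NK+1}<1$ and $Q\le q$. If $z$ is supported on a set $H$ with $|H|\le h$, then

$$\langle r,Az\rangle\le3\sqrt h\,g\,\big(\|Az\|^2+\lambda\|z\|^2\big)^{1/2}. \tag{3.2}$$

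**Proof** We work with vectors supported on $H$. Put $M=A[H]^TA[H]+\lambda I$, and define

$$\|w\|_M^2=w^TMw,\qquad\langle b,b'\rangle_*=b^TM^{-1}b',\qquad \|b\|_*^2=\langle b,b\rangle_*.$$

Since $\langle r,Az\rangle=\langle c_H,z\rangle\le\|c_H\|_*\|z\|_M$, it suffices to prove that $\|c_H\|_*^2\le9hg^2$.

Call $T\subseteq H$ *closed* if $\mathcal N(B,C)\cap H\subseteq T$ whenever $\emptyset\ne B\subseteq C\subseteq T$. The set $H$ is closed, and intersections of closed sets are closed. So each $i\in H$ lies in a smallest closed set $\mathrm{cl}(i)$. This set is reached from $\{i\}$ by adding, one at a time, indices that violate closedness. Hence $\mathrm{cl}(i)\in\mathcal F(\Omega)$.

Let $C$ be closed, let $\emptyset\ne B\subseteq C$, and put $w=w_{B,C}$. By (1.4),

$$Mw=c_B+e,$$

where $e$ is supported on $H\setminus C$ and $e[j]=A[j]^TAw$ there. No such $j$ belongs to $\mathcal N(B,C)$. Applying (2.1) to $\mathcal N(B,C)$ gives $Q\|e[j]\|^2\le2\|Aw\|^2$. Consequently,

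$$\|e\|_*^2\le\frac{\|e\|^2}{\lambda}\le\frac{2h}{Q\lambda}\|w\|_M^2=\frac{\|w\|_M^2}{4h^2},
\qquad \|w\|_M^2=\langle c_B,w\rangle. \tag{3.3}$$

First take $B=C=\mathrm{cl}(i)$. By (3.1) and (3.3), $\|w\|_M^2=\langle r,Aw\rangle\le g\|w\|_M$. Thus

$$\|c_{\mathrm{cl}(i)}\|_*\le\|w\|_M+\|e\|_*\le\tfrac32g. \tag{3.4}$$

Now partition $H$ into classes of indices with the same closure. Since $j\in\mathrm{cl}(i)$ implies $\mathrm{cl}(j)\subseteq\mathrm{cl}(i)$, each closure is a union of classes. For the same reason, of any two distinct classes, one is disjoint from the closure of the other.

Let $E'$ be a class disjoint from the closure $C$ of a class $E$, and take $B=E$. Then $\langle c_{E'},w\rangle=0$, and (3.3) gives $\|w\|_M\le\|c_E\|_*$. Hence

$$|\langle c_{E'},c_E\rangle_*|=|\langle c_{E'},e\rangle_*|\le\frac1{2h}\|c_{E'}\|_*\|c_E\|_* .$$

This inequality is symmetric in $E$ and $E'$, so it holds for all distinct classes. There are at most $h$ classes. Therefore every union $T$ of classes satisfies

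$$\tfrac12\sum_{E\subseteq T}\|c_E\|_*^2\le\|c_T\|_*^2\le\tfrac32\sum_{E\subseteq T}\|c_E\|_*^2 .$$

The left inequality and (3.4) give $\|c_E\|_*^2\le\frac92g^2$ for each class. The right inequality with $T=H$ then gives $\|c_H\|_*^2\le\frac{27}4hg^2$. □

**Theorem 3.2** Let $\sigma>1$, $N\ge2$, $q=(N-1)K+1$ and $2\le Q\le q$. Put $\ell=\sigma/(\sigma-1)$ and $h=\lceil\frac12\log_\sigma Q\rceil$. Suppose that

$$q\ge1200h^2\log q,\qquad 1-\delta_{NK+1}\ge\frac{2\cdot10^5\,\ell^2h^5}{Qq}. \tag{3.5}$$

If (1.1) holds for a $\sigma$-strongly-decaying block $K$-sparse $x$, then Algorithm 1 stops after at most $K+1$ passes, and its output satisfies (1.3). On rational input, its running time is $\exp(O_\sigma(\log^2Q))$ times a fixed polynomial in the input length.

**Proof** Write $\mu=1-\delta_{NK+1}$. Consider a pass that starts with $\Lambda\subseteq S$. Let $z=x_{S\setminus\Lambda}$, and let $a$ be the largest block norm of $z$. We claim that, at the end of Step 2,

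$$\|r\|\le\max\{2\epsilon,\ \sqrt\mu\,a/4\}. \tag{3.6}$$

Suppose not. The residual norms do not increase during the pass, so all of them exceed this bound. Throughout the pass,

$$r=Az+P^\perp[\Omega]v,$$

so in particular $a>0$. Let $H$ index the $h$ largest nonzero blocks of $z$, or all of them if there are fewer. Put $z'=z-z_H$ and $s=\ell a$. The decay gives

$$\|z\|_{2,1}\le s,\qquad\|z'\|_{2,1}\le s/\sqrt Q. \tag{3.7}$$

Consider one iteration of Step 2, with $\rho=\|r\|>2\epsilon$. By (2.1) and (3.7),

$$\sum_j\|A[j]z'[j]\|\le s\sqrt{2/Q}\le\tfrac12\sqrt\lambda\,s .$$

Since $\mathcal F(\Omega)$ contains all singletons, it follows that

$$|\langle r,Az'\rangle|\le\tfrac12g\sqrt\lambda\,s,\qquad\|Az_H\|\le\tfrac32\rho+\tfrac12\sqrt\lambda\,s .$$

Applying Lemma 3.1 to $z_H$, we obtain

$$\tfrac12\rho^2\le\langle r,Az\rangle\le5\sqrt h\,g\,(\rho+\sqrt\lambda\,s),
\qquad\text{so}\qquad g^2\ge\frac{\rho^4}{200h(\rho^2+\lambda s^2)}. \tag{3.8}$$

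The function $\Psi(t)=200h(\log t-\lambda s^2/t)$ is increasing and concave. Inequality (3.8) says that $g^2\Psi'(\rho^2)\ge1$. The iteration replaces $\rho^2$ by $\rho^2-g^2$, so it lowers $\Psi(\rho^2)$ by at least $1$.

The initial residual norm satisfies $\rho_0\le\sqrt2s+\epsilon\le\sqrt2s+\rho_0/2$, whence $\rho_0^2\le8s^2$. The final squared residual norm exceeds $\mu s^2/(16\ell^2)$. Thus

$$\frac q{2h}\le\Big\lfloor\frac qh\Big\rfloor\le200h\Big(\log\frac{128\ell^2}{\mu}+\frac{128\ell^2h^3}{Q\mu}\Big).$$

By (3.5), $128\ell^2/\mu\le q^2$. Using (3.5) again, we get

$$q\le800h^2\log q+0.256\,q<q .$$

This contradiction proves (3.6).

Since $|S\cup\Omega|\le K+q=NK+1$, the block-RIP gives

$$\|\hat x-x\|\le(\|r\|+\epsilon)/\sqrt\mu .$$

If the algorithm stops, this is at most the bound in (1.3). Otherwise $2\epsilon<\|r\|\le\sqrt\mu a/4$, so $\|\hat x-x\|\le3a/8$. Some block of $\hat x$ outside $\Lambda$ then has norm at least $5a/8$, whereas every block outside $S$ has norm at most $3a/8$. Step 5 therefore adds an element of $S\setminus\Lambda$. If $\Lambda=S$, then $a=0$ and the algorithm stops.

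Finally, $|\mathcal F(\Omega)|\le L(3^hQ)^h=L\exp(O_\sigma(\log^2Q))$. Every quantity used is obtained from the input and the current index sets by rational linear algebra, and norms can be compared through their squares. This gives the running time. □

We turn to the lower bounds. Fix $R\ge4$ and an integer $U\ge1$, which will be the order of the block-RIP. Let $G^*$ be an $R$-partite graph with parts $V_1,\dots,V_R$ of size at most $\nu$. Regard its vertices as elements of a set $V$ of size $R\nu$, and take the vectors of Lemma 2.1 with $u=3U+R$. Put

$$\mathcal T=(\mathbb R^{F^2+1})^{\otimes R},\qquad d=\dim\mathcal T .$$

The $i$-th tensor factor is associated with $V_i$.

For a triangle $f$ of $G^*$, let $\mathcal T_f\subseteq\mathcal T$ consist of the tensors that have $\phi_a$ in the factor of each $a\in f$, and an arbitrary tensor in the other $R-3$ factors. Consider families $z=(z_f)$ with $z_f\in\mathcal T_f$. Set $z_f=0$ when $f$ is not a triangle. For an edge $e$ and parts $V_k,V_{k'}$ disjoint from $e$, define

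$$\psi_{e,k}=\sum_{b\in V_k}z_{e\cup\{b\}},\qquad
\Delta_e=\sum_{k<k'}\|\psi_{e,k}-\psi_{e,k'}\|,\qquad\Delta(z)=\sum_e\Delta_e .$$

Let $\vartheta(z)$ be the sum of the $(1,\dots,1)$ coordinates of the $z_f$ with $f\subseteq V_1\cup V_2\cup V_3$.

An $R$-clique $\tau=\{\tau_1,\dots,\tau_R\}$, with $\tau_i\in V_i$, gives the tensor $\psi^\tau=\phi_{\tau_1}\otimes\dots\otimes\phi_{\tau_R}$. Let $z^\tau$ equal $\psi^\tau$ on the triangles of $\tau$ and zero elsewhere. Then $\Delta(z^\tau)=0$ and $\vartheta(z^\tau)=1$.

**Lemma 3.3** If $G^*$ is $(3U+R)$-admissible and at most $U$ of the $z_f$ are nonzero, then

$$\sum_f\|z_f\|\le C_R\big(\Delta(z)+|\vartheta(z)|\big), \tag{3.9}$$

where $C_R$ depends only on $R$.

The proof is in the Appendix. It is essential that $C_R$ does not depend on $U$.

**Lemma 3.4** Fix $R\ge4$ and $\sigma>1$. Suppose that $d\le\nu$, and let $Q\ge2$ and $D\ge1$ be integers with $\nu\le Q^D\le\nu^2$. In time $O_{R,\sigma}(\nu^{c_0})$, where $c_0$ is absolute, one can construct rational $\Phi$ and $y$, with block size $d$ and at least $U$ blocks, such that the following holds whenever $G^*$ is $(3U+R)$-admissible:

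1. $y=\Phi x$ for a $\sigma$-strongly-decaying $x$ with at most $R^3D$ nonzero blocks, and the clique can be read from the support of $x$;
2. for a constant $C_1=C_1(R,\sigma)$,

$$1-\delta_U\ge\frac1{C_1^D\,U\min(Q,U)}. \tag{3.10}$$

**Proof** We compute each sum $\psi_{e,k}$ along a tree. For every pair $(e,k)$, take a complete $Q$-ary tree of depth $D$, and label distinct leaves by the vertices of $V_k$.

A vector $w$ has one block $w_f\in\mathcal T$ for each triangle $f$, and one block $w_\omega\in\mathcal T$ for each internal node $\omega$ of each tree. Let $z_f$ be the orthogonal projection of $w_f$ onto $\mathcal T_f$. The *value* of an internal node is its block. The value of the leaf $b$ in the tree $(e,k)$ is $z_{e\cup\{b\}}$, and unlabelled leaves have value zero.

Define $\Phi_0w$ to consist of the following components:

- (i) $w_f-z_f$, for each triangle $f$;
- (ii) for each internal node, its value minus the sum of the values of its children;
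- (iii) the difference of the root values of the trees $(e,k)$ and $(e,k')$, for each $e$ and $k<k'$;
- (iv) the scalar $\vartheta(z)/\lceil\sqrt U\rceil$.

Let $w$ be block $U$-sparse. Each block occurs in at most $R$ components of kinds (i)–(iii), through a map of norm at most $1$. Each such component involves at most $2\min(Q,U)$ nonzero blocks. Component (iv) is at most $\|w\|$ in absolute value. By the Cauchy–Schwarz inequality,

$$\|\Phi_0w\|^2\le3R\min(Q,U)\|w\|^2. \tag{3.11}$$

For the lower bound, let $Z$ be the sum of the norms of the components of kinds (i)–(iii). At most $RU$ of them are nonzero, so

$$Z\le\sqrt{RU}\,\|\Phi_0w\|,\qquad|\vartheta(z)|\le2\sqrt U\,\|\Phi_0w\|.$$

The value of an internal node equals the sum of the leaf values below it, plus the components (ii) at that node and below it. Applied to the roots, this gives $\Delta(z)\le RZ$. Applied to each of the $D$ levels, it gives

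$$\sum_\omega\|w_\omega\|\le D\Big(3\sum_f\|z_f\|+Z\Big).$$

Also $\sum_f\|w_f\|\le\sum_f\|z_f\|+Z$. Lemma 3.3 now yields

$$\|w\|\le\|w\|_{2,1}\le C_R'D\sqrt U\,\|\Phi_0w\|. \tag{3.12}$$

Let $\tau$ be the clique. Let $x^0$ equal $\psi^\tau$ on the triangles of $\tau$, and on the ancestors of the leaf $\tau_k$ in each tree $(e,k)$ with $e\subseteq\tau$. Let $x^0$ vanish elsewhere. Then

$$\Phi_0x^0=y^0:=(0,\dots,0,1/\lceil\sqrt U\rceil)^T,$$

and this vector does not depend on $\tau$.

It remains to introduce decay. The *type* of a triangle block is its triple of parts. The type of a node in the tree $(e,k)$ consists of the two parts meeting $e$, the index $k$, and the level of the node. There are $h_0=\binom R3(1+3D)\le R^3D$ types. The vector $x^0$ has exactly one nonzero block of each type, and these blocks have equal norms.

Number the types $0,\dots,h_0-1$, and multiply the column blocks of type $i$ by $\lceil\sigma\rceil^i$. The solution becomes $\sigma$-strongly-decaying. Divide the resulting matrix and $y^0$ by

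$$\lceil\sigma\rceil^{h_0}\Big\lceil\sqrt{3R\min(Q,U)}\Big\rceil .$$

By (3.11), the upper isometry bound is now at most $1$. By (3.12), the lower bound is as in (3.10). Finally, take the direct sum with an identity matrix on $U$ blocks, and extend the signal and the measurements by zero. This preserves (3.10).

The matrix has $O_R(\nu^5)$ rows and columns. Its entries are explicit rational numbers with $O_{R,\sigma}(\log\nu)$ bits. □

**Theorem 3.5** Fix $\sigma>1$, an integer $N\ge2$, and $\mu:\mathbb N\to(0,1]$. There is a constant $C_\sigma$ such that the following statements hold.

**(a)** If $\mu(K)\ge K^{-1}\exp(-C\sqrt{\log K})$ for some $C\ge0$ and all large $K$, then REC($\mu$) is solvable in deterministic polynomial time.

**(b)** If $\mu(K)\ge C_\sigma K^{-2}\log^5K$ for all large $K$, then REC($\mu$) is solvable in deterministic time $K^{O(\log K)}$ times a polynomial.

Assume also Hypothesis 2.2. Then, with the block size part of the input, the following hold even for $\epsilon=0$.

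**(c)** If $\log\big(1/(K\mu(K))\big)\big/\sqrt{\log K}\to\infty$, then no randomized polynomial-time algorithm solves REC($\mu$).

**(d)** If $K^2\mu(K)\to0$, then no randomized algorithm solves REC($\mu$) in time $f(K)$ times a polynomial, for any function $f$.

**Proof** For bounded $K$, try all supports of size $K$ and take the least-squares solution with the smallest residual. This takes polynomial time. The residual is at most $\epsilon$, and $2K\le NK+1$, so (1.3) holds.

For large $K$, the first condition in (3.5) holds for every $2\le Q\le q$. The second follows from

$$\mu(K)\ge\frac{C_\sigma\log^5Q}{QK}.$$

Apply Theorem 3.2 with $Q=\lceil\exp((C+1)\sqrt{\log K})\rceil$ to obtain (a), and with $Q=K$ to obtain (b).

For (c) and (d), suppose that the algorithm in question exists, and fix $R\ge4$. Given a graph $G$, add isolated vertices so that its order $\nu$ is a large power of $2^{4R^2}$. This costs a factor depending only on $R$. Sample $G^*$ by Lemma 2.3, and apply Lemma 3.4 with $U=NK+1$ and the following parameters.

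In case (c), take

$$K=\nu^{1/(4R^2)},\qquad D=\big\lceil\sqrt{\log_2\nu}\,\big\rceil,\qquad Q=2^D .$$

Then $D\le2R\sqrt{\log_2K}+1$. The right side of (3.10) is therefore at least $K^{-1}\exp(-C'\sqrt{\log K})$, with $C'=C'(R,N,\sigma)$. This is at least $\mu(K)$ for large $\nu$.

In case (d), take $D=1$ and $Q=\nu$. Choose $K\ge R^3$, independent of $\nu$, so large that $C_1(NK+1)^2\mu(K)\le1$. Again the right side of (3.10) is at least $\mu(K)$.

In both cases $F=O_{R,N}(K\log\nu)$. Hence, for large $\nu$,

$$d\le\nu,\qquad\nu\le Q^D\le\nu^2,\qquad R^3D\le K,\qquad3U+R\le\nu^{1/(2R^2)}.$$

If $G$ has an $R$-clique, then with probability at least $\nu^{-2/3}$ we obtain a valid instance of REC($\mu$) with $\epsilon=0$. On such an instance, (1.3) forces $\hat x=x$, which reveals the clique.

Run the algorithm up to its time bound, and accept only if its output reveals an actual $R$-clique of $G^*$. Repeat the whole procedure $\nu$ times. This decides the clique problem with bounded error in time $O(\nu^\gamma)$, where $\gamma$ does not depend on $R$. In case (d), the factor $f(K)$ is a constant for fixed $R$. This contradicts Hypothesis 2.2. □

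**Remark 3.6** The lower bounds also hold for signals with exactly $K$ nonzero blocks. Continue the geometric sequence of blocks inside the identity summand in Lemma 3.4, and record these blocks in $y$.

**Remark 3.7** Decay enters the proof of Theorem 3.2 only through (3.7), which holds for every block $K$-sparse signal with $\ell=h=K$. Taking $Q=q$, Algorithm 1 therefore achieves (1.3) for *all* block $K$-sparse signals whenever

$$q\ge1200K^2\log q,\qquad1-\delta_{K+q}\ge2\cdot10^5K^7/q^2 .$$

The running time is $(3^Kq)^K$ times a fixed polynomial. For fixed $K$, the required RIP order thus grows like $\sqrt\kappa$. This does not contradict the conjecture in [10], because the running time is not polynomial jointly in $K$ and $q$.

**Remark 3.8** We do not settle the case $N=1$, the lower bounds for a fixed block size, or the factor $\log^5K$ between (b) and (d). The conjecture in [7] concerns BgOMP itself and is a separate question.

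## 4 An Explicit Example

This section shows that the standard methods cannot reach the range in Theorem 3.5(a). We take $d=1$; tensoring with $I_d$ gives any block size. Put

$$U=NK+1,\qquad b=\frac1{4U},\qquad \xi=(1,-b,\dots,-b)^T\in\mathbb R^{2U+1},\qquad\Phi=I-\frac{\xi\xi^T}{\|\xi\|^2}.$$

The complement of any $U$ coordinates carries at least $Ub^2$ of $\|\xi\|^2$. Hence

$$1-\delta_U\ge\frac{Ub^2}{1+2Ub^2}\ge\frac1{18U}.$$

Let $x=(1,0,\dots,0)^T$, which is $\sigma$-strongly-decaying for every $\sigma$, and let $v=0$. The vector $x-\xi$ has the same measurements as $x$ and has $l_1$ norm $1/2$. Thus $l_2/l_1$ minimization fails.

Now suppose that BgOMP has selected a set $\Omega$ of wrong indices, and let $\xi'$ be $\xi$ with these entries set to zero. Then

$$\Phi^Tr=r=x-\xi'/\|\xi'\|^2 .$$

Each unselected wrong index has correlation $b/\|\xi'\|^2$. The true index has correlation at most $2Ub^2/\|\xi'\|^2$, which is half as large. Since $NK<2U$, BgOMP selects only wrong indices in all of its first $K$ iterations.

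## Appendix  Proof of Lemma 3.3

Let $\tau$ be the unique $R$-clique. Let $G'$ be the union of $\tau$ and the triangles $f$ with $z_f\ne0$. Its vertex set $W$ has at most $3U+R$ elements. By repeatedly removing a vertex of least degree, order $W$ so that each vertex has at most $9R^2$ later neighbors in $G'$. Each vertex is then the first vertex of at most $2^{9R^2}$ cliques of $G'$.

Take the dual vectors $\phi_a^*$, $a\in W$, from Lemma 2.1. Suppose that $t\subseteq W$ has at most one vertex in each part. Let $\pi_t$ contract the tensor factor of each $a\in t$ with $\phi_a^*$, leaving the other factors unchanged. Then $\|\pi_t\|\le\alpha:=2^{R/2}$. Biorthogonality gives

$$\pi_t\psi_{e,k}=\pi_tz_{e\cup\{b\}}\qquad\text{if }e\subseteq t\text{ and }b\in t\cap V_k. \tag{A.1}$$

Consequently, for distinct $a,b,c,c'\in t$ such that $ab$ is an edge,

$$\|\pi_tz_{abc}-\pi_tz_{abc'}\|\le\alpha\Delta_{ab}. \tag{A.2}$$

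Fix a triangle $f_0\subseteq\tau$ containing the first vertex of $\tau$. Put $\beta=\pi_\tau z_{f_0}\in\mathbb R$ and $z'=z-\beta z^\tau$. The family $z'$ is supported on triangles of $G'$, has the same numbers $\Delta_e$ as $z$, and satisfies $\pi_\tau z'_{f_0}=0$. Formulas (A.1) and (A.2) also hold for $z'$ and its sums $\psi'_{e,k}$. Write $\Delta=\Delta(z)$.

For a clique $t$ of $G'$ with $|t|\ge3$ and first vertex $a$, define

$$\eta(t)=\max\{\|\pi_tz'_f\|:\ a\in f\subseteq t,\ |f|=3\}.$$

Let $\Sigma_j$ be the sum of $\eta(t)$ over the $j$-cliques of $G'$. We bound $\Sigma_j$ by downward induction on $j$.

The only $R$-clique is $\tau$. Any triangle of $\tau$ through its first vertex can be reached from $f_0$ in at most two steps of the form (A.2). Hence

$$\Sigma_R\le2\alpha\Delta. \tag{A.3}$$

Now let $t$ be a clique with $3\le|t|<R$ and first vertex $a$. Choose a triangle attaining $\eta(t)$, and let $a'\ne a$ be one of its vertices. Choose a part $V_k$ disjoint from $t$. By (A.1) and the definition of $\Delta_{aa'}$,

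$$\eta(t)\le\alpha\Delta_{aa'}+\|\pi_t\psi'_{aa',k}\|
\le\alpha\Delta_{aa'}+\sqrt2\sum_b\|\pi_{t\cup\{b\}}z'_{aa'b}\|. \tag{A.4}$$

Here $b$ runs over the common neighbors of $a$ and $a'$ in $G'$ that lie in $V_k$. The last inequality holds because the $k$-th factor of $z'_{aa'b}$ is $\phi_b$, which has norm $\sqrt2$.

There are two cases for a term of the sum in (A.4).

- Suppose that $t\cup\{b\}$ is a clique of $G'$. Its first vertex is $a$ or $b$, so the term is at most $\eta(t\cup\{b\})$.
- Otherwise, some $c\in t\setminus\{a,a'\}$ is not adjacent to $b$ in $G'$, so $z'_{abc}=0$. Applying (A.2) to $t\cup\{b\}$ and the edge $ab$ shows that the term is at most $\alpha\Delta_{ab}$.

Every edge charged in this way contains the first vertex $a$ of $t$. Therefore

$$\eta(t)\le\sqrt2\,\alpha\sum_{e\ni a}\Delta_e+\sqrt2\sum_{b:\ t\cup\{b\}\text{ is a larger clique of }G'}\eta(t\cup\{b\}).$$

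Sum this over the $j$-cliques. Each edge has two endpoints, each vertex is first in at most $2^{9R^2}$ cliques, and each $(j+1)$-clique contains at most $R$ cliques of size $j$. Thus

$$\Sigma_j\le2\sqrt2\,\alpha\,2^{9R^2}\Delta+\sqrt2R\,\Sigma_{j+1}\qquad(3\le j<R). \tag{A.5}$$

For a triangle $f$, we have $\|z'_f\|=2^{3/2}\|\pi_fz'_f\|$. By (A.3) and (A.5),

$$\sum_f\|z'_f\|=2^{3/2}\Sigma_3\le C_R''\Delta .$$

Finally, $\vartheta(z^\tau)=1$ gives

$$|\beta|=|\vartheta(z)-\vartheta(z')|\le|\vartheta(z)|+C_R''\Delta .$$

Since $z=z'+\beta z^\tau$ and $\sum_f\|z_f^\tau\|=\binom R3\alpha$, inequality (3.9) follows. □
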